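# Proportional Hierarchical Clustering: The Local Core in Polynomial Time and a Sharp Factor for the Global Core

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical clustering is in the local core if each of its splits is proportionally fair, and in the global core if each of its levels is. For the maximum loss, recent work used Scarf's theorem to show that the local core is nonempty, and asked for an efficient algorithm. It also approximated the global core within a factor of 16 after doubling the coalition size threshold. We strengthen both results. First, we compute a hierarchy in the exact local core in polynomial time. Second, we construct a hierarchy that keeps the known global guarantees and has factor 8 once the threshold is quadrupled. Finally, we determine how far larger thresholds can reduce the factor. A polylogarithmic increase gives $3+2\sqrt2+\varepsilon$, while every factor below $3+2\sqrt2\approx5.83$ requires a polynomial increase.

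## 1 Introduction

A hierarchical clustering organizes $n$ data points into nested partitions, one for each number $k$ of clusters. When the points represent agents who care about their cluster mates, it is natural to ask that these partitions be fair. Proportional fairness grants any $n/k$ agents the right to a cluster of their own. A $k$-clustering is in the *core* if no such group would unanimously gain from exercising this right. In the $(\alpha,\delta)$-core, only gains by more than a factor $\alpha$ count, and groups need at least $\delta n/k$ members. We call $\delta$ the *slack*.

Anonymous (2026) carried this idea over to hierarchies and proved two positive results for the maximum loss. The first is that the *local core*, which constrains every split, is nonempty (their Theorem 3 and Corollary 4). Their proof gives no efficient algorithm, and in polynomial time they reach only factor 2. The second is that the *global* $(16,2)$-core, which constrains every level, is nonempty, as is the global $(8n,2)$-core for the average loss (their Theorem 9). We ask *whether the exact local core can be reached efficiently, and which factor is best possible for the global core.*

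**Our contributions.** For the local core (Section 3), we answer the open question of Anonymous (2026). A 2-clustering in the core can be found with $O(n^2)$ minimum-cut computations, so a hierarchy in the exact local core can be found in polynomial time. The proof is combinatorial and does not use Scarf's theorem.

For the global core (Section 4), we construct a single hierarchy that has both guarantees of their Theorem 9 and is also in the global $(8,4)$-core. We then show that $3+2\sqrt2$ is a sharp threshold. Every larger factor is attainable with polylogarithmic slack, whereas every smaller factor needs slack $n^{\Omega(1)}$.

The two global upper bounds are existence results: we do not claim that their constructions run in polynomial time. At slack exactly 2 we prove a stronger property than the known one, but the core factor it implies is still 16. The proof of the result marked ★ is in the appendix.

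**Related work.** Proportional clustering goes back to Chen et al. (2019). Caragiannis et al. (2024) introduced the non-centroid model and gave a polynomial-time 2-core algorithm for the maximum loss. For $k\ge3$ the core can be empty (Bredereck et al., 2025). For $k=2$, Anonymous (2026) rounds a fractional solution, obtained from the theorem of Scarf (1967), by two-coloring a conflict graph. We also finish with a two-coloring, but reach it by maintaining a 2-bicritical graph (Pulleyblank, 1979). The word "crown" is borrowed from kernelization (Chor et al., 2004).

Geometrically growing scales are standard in hierarchical clustering (Dasgupta & Long, 2005; Lin et al., 2010). Arutyunova & Röglin (2025) proved that $3+2\sqrt2$ is the best factor with which a hierarchy can approximate the optimal maximum diameter on all levels. We adapt their nesting step and the outline of their lower bound. Neither transfers directly. In our upper bound, different agents need different scales on the same level. Our lower bound must survive when the hierarchy neglects half of the agents and uses polynomially more clusters.

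## 2 Model and Notation

An instance is a pseudo-metric space $(\mathcal N,d)$ on $n\ge2$ agents. A *$k$-clustering* $\mathcal C$ partitions $\mathcal N$ into $k$ nonempty clusters, and $\mathcal C(x)$ denotes the cluster of $x$. We say that $\mathcal C$ *refines* $\mathcal C'$ if $\mathcal C(x)\subseteq\mathcal C'(x)$ for all $x$. A *hierarchical clustering* $\mathcal C^1,\dots,\mathcal C^n$ consists of a $k$-clustering $\mathcal C^k$ for every $k$, where $\mathcal C^{k+1}$ arises from $\mathcal C^k$ by splitting one cluster in two.

Unless stated otherwise, we use the *maximum loss* $\mathrm{loss}_x(C)=\max_{y\in C}d(x,y)$. The *average loss* is $\mathrm{loss}^{\rm avg}_x(C)=\frac1{|C|}\sum_{y\in C}d(x,y)$. Both are at most the diameter $\mathrm{diam}(C)$. We abbreviate $\mathrm{loss}_x(\mathcal C(x))$ to $\mathrm{loss}_x(\mathcal C)$.

**Proportional fairness.** A nonempty coalition $S$ *$\alpha$-blocks* $\mathcal C$ if $\alpha\cdot\mathrm{loss}_x(S)<\mathrm{loss}_x(\mathcal C)$ for all $x\in S$. A $k$-clustering is in the *$(\alpha,\delta)$-core* if every $\alpha$-blocking coalition has fewer than $\delta n/k$ members. The *core* is the $(1,1)$-core, and "blocks" means "1-blocks".

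**Definition 1** (Anonymous, 2026)**.** *A hierarchical clustering is in the* global $(\alpha,\delta)$-core *if every $\mathcal C^k$ is in the $(\alpha,\delta)$-core. It is in the* local core *if, whenever it splits a cluster $C$, the two parts form a 2-clustering in the core of the instance restricted to $C$.*

## 3 Computing Hierarchical Clusterings in the Local Core

The local core treats each split separately, so the task is to compute one split.

**Theorem 1.** *For the maximum loss, a 2-clustering in the core can be computed in polynomial time, using $O(n^2)$ minimum-cut computations in networks with $O(n)$ nodes.*

The case $n=2$ is trivial, so let $n\ge3$. For a graph $H$ on $\mathcal N$, let $N_H(X)$ be the set of vertices with a neighbor in $X$. A *crown* is a nonempty independent set $I$ with $|N_H(I)|\le|I|$. It is *minimal* if no proper subset is a crown. Every independent set of size at least $n/2$ is a crown. We therefore look for a clustering together with a crown-free graph in which all blocking coalitions are independent. For a pair $e=\{x,y\}$, write $d(e)=d(x,y)$.

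**Algorithm 1: CrownSplit**

1. Let $H$ be the complete graph on $\mathcal N$, let $t=0$, and let all agents be unfrozen.
2. Scan all pairs $e$ in nondecreasing order of $d(e)$.
   - If $e$ has a frozen endpoint, keep $e$.
   - Otherwise, if $H-e$ has no crown, delete $e$ from $H$.
   - Otherwise, keep $e$, increase $t$, and set $e_t=e$. Choose a minimal crown $I_t$ of $H-e$ and freeze its members. Record $O_t=N_{H-e}(I_t)$ and the set $E_t$ of edges of $H-e$ incident with $I_t$.
3. Call an index $t$ *trivial* if $E_t=\{e_s\}$ for some $s<t$. Say that $t$ *reverses* $s$ if $I_s\subseteq O_t$ and $O_s\subseteq I_t$. Call an index *live* if it is nontrivial and no later nontrivial index reverses it.
4. Return $\mathcal C=\{A,\mathcal N\setminus A\}$, where $A$ is the union of the sets $I_t$ over all live $t$.

Three facts follow directly from the algorithm.

- **(F1)** $H$ is always crown-free. Its minimum degree is thus at least 2, so $H-e$ has no isolated vertex.
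- **(F2)** Every crown of $H-e$ contains an endpoint of $e$, as it would otherwise be a crown of $H$.
- **(F3)** The edges of $E_s$ have a frozen endpoint. Hence they are never deleted, and none of them is $e_t$ for any $t>s$.

Let $N_t$ denote neighborhoods in the bipartite graph with sides $I_t,O_t$ and edge set $E_t$. We begin with a standard strict Hall property.

**Lemma 1.** *We have $|I_t|=|O_t|$ and $N_t(O_t)=I_t$. Moreover, $|N_t(X)|>|X|$ whenever $X$ is a nonempty proper subset of $I_t$ or of $O_t$.*

*Proof.* For subsets of $I_t$, the inequality holds by minimality. By (F1), $N_t(O_t)=I_t$, which gives $|O_t|\ge|I_t|$ if $|I_t|=1$. If $|I_t|\ge2$, the same bound follows from the inequality for a subset of size $|I_t|-1$. Since $I_t$ is a crown, $|O_t|=|I_t|$.

Now let $\emptyset\ne X\subsetneq O_t$. Then $Z=I_t\setminus N_t(X)$ is a proper subset of $I_t$. If $Z=\emptyset$, then $|N_t(X)|=|O_t|>|X|$. Otherwise, $|Z|<|N_t(Z)|\le|O_t|-|X|$, and so $|N_t(X)|=|I_t|-|Z|>|X|$. □

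The key step is that two recorded crowns either agree on their sides, or the later one contains the earlier one with the sides exchanged.

**Lemma 2.** *Let $s<t$ with $t$ nontrivial. Then $I_s\cap O_t=O_s\cap I_t=\emptyset$, or $t$ reverses $s$.*

*Proof.* Suppose that $X=I_s\cap O_t$ and $Y=O_s\cap I_t$ are not both empty. By (F3), all of $E_s$ belongs to $H-e_t$ when $I_t$ is chosen. Hence $N_s(Y)\subseteq X$, and in particular $X\neq\emptyset$. If $Y=O_s$, then $I_s=N_s(Y)\subseteq O_t$, so $t$ reverses $s$.

Assume instead that $Y\ne O_s$. Then $|X|\ge|Y|+1$: this is clear if $Y=\emptyset$, and follows from Lemma 1 otherwise. Every edge of $E_t$ was in $H$ when $I_s$ was chosen. Since $X\subseteq I_s$, an edge of $E_t$ incident with $X$ either equals $e_s$ or lies in $E_s$. In the latter case, its other endpoint is in $Y$. Therefore
$$|N_t(X)|\le|Y|+1\le|X|,$$
and Lemma 1 forces $X=O_t$.

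It follows that $|I_t|=|X|>|Y|$, so there is some $y\in I_t\setminus Y$. All edges of $E_t$ at $y$ end in $X$, so the only such edge is $e_s$. Thus $\{y\}$ is a crown of $H-e_t$. Minimality yields $I_t=\{y\}$ and $E_t=\{e_s\}$, contradicting that $t$ is nontrivial. □

*Proof of Theorem 1.* The final graph $H$ has an edge by (F1), so some crown is recorded. Index 1 is nontrivial, and the last nontrivial index is live. By Lemma 2, every live $t$ satisfies $I_t\subseteq A$ and $O_t\cap A=\emptyset$. In particular, both clusters are nonempty. Every other nontrivial index is reversed by a later nontrivial one. By downward induction, for every nontrivial $t$, one cluster contains $I_t$ and the other contains $O_t$.

We claim that for every $t$, trivial or not,
$$\mathrm{loss}_x(\mathcal C)\le d(e_t)\qquad\text{for all }x\in I_t.\tag{1}$$
Indeed, if $d(x,z)>d(e_t)$, then $\{x,z\}$ had not been scanned when $I_t$ was chosen. It therefore lies in $E_t$ and differs from every $e_s$ with $s<t$. So $t$ is nontrivial, and $z\in O_t$ is separated from $x$.

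Let $e$ be an edge of the final graph. When $e$ was scanned, it had a frozen endpoint or received one by (F2). Hence it has an endpoint $x\in I_t$ for some $t$ with $d(e_t)\le d(e)$. By (1), every coalition $S\supseteq e$ has $\mathrm{loss}_x(S)\ge d(e)\ge\mathrm{loss}_x(\mathcal C)$. Blocking coalitions are thus independent in the final graph. By (F1), they have fewer than $n/2$ members, so $\mathcal C$ is in the core.

It remains to find crowns in $G=H-e$. For $v\in W\subseteq\mathcal N$, put $W'=W\setminus N_G(v)$. There is a crown $I$ with $v\in I\subseteq W$ if and only if
$$\min\{|N_G(X)|-|X| : v\in X\subseteq W'\}\le0.\tag{2}$$
Necessity follows by taking $X=I$. Conversely, if $X$ witnesses (2), then $I=X\setminus N_G(X)$ is independent and contains $v$. Also $N_G(I)\subseteq N_G(X)\setminus X$, so $|N_G(I)|\le|X|-|X\cap N_G(X)|=|I|$.

To evaluate (2), take a left copy of $W'$ and a right copy of $\mathcal N$, and join each left vertex to its $G$-neighbors by arcs of infinite capacity. Join a source to the left vertices and the right vertices to a sink. These arcs have capacity 1, except that the arc from the source to $v$ has infinite capacity. The minimum cut equals $|W'|$ plus the minimum in (2).

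By (F2), two such cuts decide whether $W$ contains a crown. To find a minimal crown, start with $W=\mathcal N$ and discard each agent in turn if the remaining set still contains a crown. Each recorded crown freezes a new agent, so at most $n$ crowns are recorded. In total, we compute $O(n^2)$ cuts. □

Splitting recursively, as in RecursiveSplit of Anonymous (2026), takes $n-1$ applications of Theorem 1.

**Corollary 2.** *For the maximum loss, a hierarchical clustering in the local core can be computed in polynomial time.*

**Remark 1.** CrownSplit uses only the order of the distances and never the triangle inequality. Its final graph certifies core membership, and this certificate can be checked in polynomial time using (2).

## 4 Approximation Factors for the Global Core

Both of our upper bounds first construct logarithmically many levels. Let $h=\lfloor\log_2n\rfloor$. For $K\ge1$, a *$K$-ladder* is a sequence of clusterings $\mathcal P_0,\dots,\mathcal P_h$, each refining the next, with $|\mathcal P_j|\le\lceil Kn/2^j\rceil$.

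**Lemma 3.** *For every $K$-ladder, there is a hierarchical clustering such that, whenever $2Kn/k\le n$, the clustering $\mathcal C^k$ refines some $\mathcal P_j$ with $2^j<2Kn/k$.*

*Proof.* Pass from the singletons through $\mathcal P_0,\dots,\mathcal P_h$ to $\{\mathcal N\}$, one merge at a time. For $j=\lceil\log_2(Kn/k)\rceil$, we have $2^j<2Kn/k\le n$ and $|\mathcal P_j|\le k$. □

If all distances vanish, there is nothing to prove. Otherwise, we rescale so that the smallest positive distance is 1. Given $\gamma>1$, the *scales* are $r_i=\gamma^i$ for $i\ge0$ and $r_i=0$ for $i<0$. For every distance $\rho$ of the instance, the least $i\ge-1$ with $r_i\ge\rho$ satisfies $r_i\le\gamma\rho$. We call this $i$ the *index* of $\rho$.

**Theorem 3.** *Every instance has a hierarchical clustering with all of the following properties.*

1. *For every $k$ and every $S$ with $|S|\ge2n/k$, some $x\in S$ has $\mathrm{diam}(\mathcal C^k(x))\le8\,\mathrm{diam}(S)$.*
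2. *It is in the global $(8,4)$-core for the maximum loss.*
3. *It is in the global $(16,2)$-core for the maximum loss and the global $(8n,2)$-core for the average loss.*

We keep the power-of-two merges of ScoopNOrder (Anonymous, 2026), but test diameters instead of containment in a ball. For the second property, we also divide each coalition between two consecutive scales.

*Proof.* Let $\gamma=4$ and let $\Delta$ be the index of $\mathrm{diam}(\mathcal N)$. Initially, the singletons are created and active. For $i=-1,\dots,\Delta$, and within stage $i$ for $j=h,\dots,1$, repeat the following step while possible. Choose active clusters, each of size less than $2^j$, whose union has exactly $2^j$ agents and diameter at most $2r_i$. Merge them in pairs of equal size until only their union remains active.

Such pairs exist because all sizes are powers of two summing to $2^j$, so the smallest size occurs at least twice. Every created cluster other than a singleton thus consists of two equal halves. We claim:

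> $(\ast)$ If $|S|\ge2^j$ and $\mathrm{diam}(S)\le r_i$, then $S$ meets a created cluster of size $2^j$ and diameter at most $2r_i$.

We may assume $j\ge1$ and $-1\le i\le\Delta$. At the end of iteration $(i,j)$, all created clusters have diameter at most $2r_i$. If $S$ meets an active cluster of size at least $2^j$, then descending through halves proves the claim.

Otherwise, the active clusters meeting $S$ all have size less than $2^j$. They predate stage $i$, so each has diameter at most $2r_{i-1}$. Their union has diameter at most $r_i+4r_{i-1}\le2r_i$ and contains at least $2^j$ agents. Adding them in nonincreasing order of size reaches exactly $2^j$, since each partial sum is a multiple of the next size. The iteration could then not have ended. This proves $(\ast)$.

Let $\mathcal P_j$ consist of the created clusters of size $2^j$, together with one cluster holding any remaining agents. By $(\ast)$ with $i=\Delta$, fewer than $2^j$ agents remain. Each created cluster of size $2^{j+1}$ is a union of two clusters of $\mathcal P_j$, so $\mathcal P_j$ refines $\mathcal P_{j+1}$. We thus have a 1-ladder, to which we apply Lemma 3. Fix $k\ge2$, as no coalition is large enough for $k=1$, and let $j$ be as in that lemma.

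Property 1 follows from $(\ast)$ with $i$ the index of $\mathrm{diam}(S)$. It implies Property 3, because every $x\in S$ satisfies $\mathrm{diam}(S)\le2\,\mathrm{loss}_x(S)$ and $\mathrm{diam}(S)\le\sum_{y\in S}d(x,y)\le n\,\mathrm{loss}^{\rm avg}_x(S)$.

For Property 2, let $|S|\ge4n/k>2\cdot2^j$. Let $i$ be the index of $\rho=\min_{x\in S}\mathrm{loss}_x(S)$, and let $S'=\{x\in S:\mathrm{loss}_x(S)\le r_i\}$. Then $\mathrm{diam}(S')\le r_i$. If $|S'|\ge2^j$, then $(\ast)$ gives some $x\in S'$ with
$$\mathrm{loss}_x(\mathcal C^k)\le2r_i\le8\rho\le8\,\mathrm{loss}_x(S).$$
Otherwise, $|S\setminus S'|\ge2^j$. In this case $\rho>0$, so $i\ge0$. Since $\mathrm{diam}(S)\le2\rho\le r_{i+1}$, claim $(\ast)$ gives some $x\in S\setminus S'$ with
$$\mathrm{loss}_x(\mathcal C^k)\le2r_{i+1}=8r_i<8\,\mathrm{loss}_x(S).$$
In neither case does $S$ 8-block $\mathcal C^k$. □

In this construction, clusters may be joined through their outermost members. With more slack, we can join them through representatives instead.

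**Theorem 4.** *For every $0<\varepsilon\le1$, every instance has a hierarchical clustering in the global $(3+2\sqrt2+\varepsilon,\ \delta)$-core, where $\delta=(2+\log_2n)^{O(\log(2/\varepsilon))}$.*

A representative can speak for its cluster only if all members have similar entitlements at later scales. We ensure this by looking a constant number of scales ahead before merging. Let $\gamma=1+\sqrt2$, so that $\gamma^2=3+2\sqrt2$. Let $\eta=\varepsilon/18$, and let $q$ be the least integer with $4\gamma^{1-q}\le\eta$.

**Cells.** For each $j\in\{0,\dots,h\}$, start from $\mathcal N$ and repeatedly remove a set of $2^j$ remaining agents of minimum diameter, as long as possible. The removed sets are the *cells of rank $j$*. Every $S$ with $|S|\ge2^j$ meets a cell of rank $j$, and the first one it meets has diameter at most $\mathrm{diam}(S)$. We add $\mathcal N$ as an extra cell of rank $h+1$. For $j\le h$, the number of cells of rank at least $j$ is at most $1+\sum_{l=j}^hn/2^l\le2n/2^j$.

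**Merging with lookahead.** We define increasingly coarse clusterings $\mathcal Q_i$ in which every cluster has a representative member. For $i\le-2$, they consist of singletons.

For $i\ge-1$, let $F_i(x)$ be a cell of maximum rank among those that meet $\mathcal Q_{i-q}(x)$ and have diameter at most $r_i$. Such a cell exists because $\{x\}$ is a cell. Let $J_i(x)$ be its rank. The *signature*
$$\sigma_i(x)=\big(F_i(x),\,J_{i+1}(x),\dots,J_{i+q-1}(x)\big)$$
depends only on the clusterings up to $\mathcal Q_{i-1}$. We obtain $\mathcal Q_i$ by merging all clusters of $\mathcal Q_{i-1}$ whose representatives have the same signature $\sigma_i$. One of these representatives is retained.

**Lemma 4.** *Let $i\ge-1$ and $C\in\mathcal Q_i$. Then $J_l$ is constant on $C$ for every $l\ge i$, and $\mathrm{diam}(C)\le D_i:=(1+\eta)\gamma r_i$.*

*Proof.* We use induction on $i$, starting from the singletons. If $l\ge i+q$, then $J_l(x)$ depends only on $\mathcal Q_{l-q}(x)$, which is the same for all $x\in C$. If $i\le l<i+q$, then $J_l$ is constant on each cluster of $\mathcal Q_{i-1}$, and its value is determined by the representative's signature. This proves the first assertion.

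Along with the diameter bound, we show that $C$ lies within distance $R_i=(1+\eta)r_i\gamma/(\gamma-1)$ of its representative. Two representatives with the same cell $F_i$ are at distance at most
$$r_i+2D_{i-q}\le r_i+4\gamma^{1-q}r_i\le(1+\eta)r_i.$$
Hence every member of $C$ is within $(1+\eta)r_i+R_{i-1}\le R_i$ of the retained representative. Moreover,
$$\mathrm{diam}(C)\le(1+\eta)r_i+2R_{i-1}\le(1+\eta)r_i\Big(1+\frac2{\gamma-1}\Big)=D_i.\qquad\square$$

For $0\le j\le h$, let $i_j(x)$ be the least $i\ge-1$ with $J_i(x)\ge j$. It exists because of the extra cell. Define $\mathcal P_j$ by placing $x$ and $y$ together exactly when $i_j(x)=i_j(y)=i$ and $\mathcal Q_i(x)=\mathcal Q_i(y)$ for some $i$.

**Lemma 5.** *The clusterings $\mathcal P_j$ form a $K$-ladder for $K=2(h+2)^{q-1}$. Every $S$ with $|S|\ge2^j$ has a member $x$ with $\mathrm{diam}(\mathcal P_j(x))\le(1+\eta)\gamma^2\,\mathrm{diam}(S)$.*

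*Proof.* Suppose that $x$ and $y$ are together in $\mathcal P_j$, with $j<h$ and $i=i_j(x)$. For $l<i$, both $J_l(x)$ and $J_l(y)$ are below $j$. For $l\ge i$, they agree by Lemma 4. Thus $i_{j+1}(x)=i_{j+1}(y)\ge i$, and $x$ and $y$ are together in $\mathcal P_{j+1}$.

To count clusters, take $P\in\mathcal P_j$ and $x\in P$, and let $i=i_j(x)$. Label $P$ by the signature with which $\mathcal Q_i(x)$ was formed. The cell $F$ in this signature has rank $J_i(x)\ge j$. Moreover, $F=F_i(z)$ for the representative $z$ of $\mathcal Q_{i-1}(x)$, so $F$ contains an agent $y\in\mathcal Q_{i-q}(z)\subseteq\mathcal Q_{i-1}(x)$.

If $i\ge0$ and $\mathrm{diam}(F)\le r_{i-1}$, then Lemma 4 would give $J_{i-1}(x)=J_{i-1}(y)\ge j$, contradicting the choice of $i$. So $i$ is the index of $\mathrm{diam}(F)$. The label therefore determines $i$, hence $\mathcal Q_i(x)$, and hence $P$. There are at most $(2n/2^j)(h+2)^{q-1}$ labels, as required.

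Finally, let $|S|\ge2^j$ and let $i$ be the index of $\mathrm{diam}(S)$. Some $x\in S$ lies in a cell of rank $j$ and diameter at most $r_i$. Then $i_j(x)\le i$, so $\mathcal P_j(x)\subseteq\mathcal Q_i(x)$. Its diameter is at most $D_i\le(1+\eta)\gamma^2\,\mathrm{diam}(S)$. □

*Proof of Theorem 4.* Apply Lemma 3 to this ladder. Set $T=\lceil1/\eta\rceil$ and $\delta=2KT$, which has the stated size. Let $|S|\ge\delta n/k$. Then $\mathcal C^k$ refines some $\mathcal P_j$ with $T2^j<|S|$.

Sort $S$ by nondecreasing $\mathrm{loss}_x(S)$, and let $W_1,\dots,W_T$ be the first $T$ consecutive blocks of $2^j$ agents. Let $\mu_0$ be the smallest of these losses, and let $\mu_t$ be the largest one in $W_t$. The triangle inequality gives $\mu_T\le2\mu_0$. Hence some $t$ satisfies $\mu_t\le2^{1/T}\mu_{t-1}\le(1+\eta)\mu_{t-1}$. As $\mathrm{diam}(W_t)\le\mu_t$, Lemma 5 yields $x\in W_t$ with
$$\mathrm{loss}_x(\mathcal C^k)\le(1+\eta)^2\gamma^2\mu_{t-1}\le(3+2\sqrt2+\varepsilon)\,\mathrm{loss}_x(S).\qquad\square$$

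The constant in Theorem 4 is optimal, even if much more slack is allowed.

**Theorem 5 (★).** *For every $1\le\alpha<3+2\sqrt2$, there are a constant $\xi>0$ and instances with arbitrarily many agents $n$ whose global $(\alpha,n^\xi)$-core is empty. In particular, the global $(\alpha,\delta)$-core can be empty for every constant $\delta$.*

## 5 Conclusion

We showed that a hierarchy in the exact local core can be computed efficiently, and that $3+2\sqrt2$ separates polylogarithmic from polynomial slack for the global core.

Constant slack is not settled. The best factor lies in $[3+2\sqrt2,\,8]$ for constant $\delta\ge4$, and in $[3+2\sqrt2,\,16]$ for $2\le\delta<4$. It also remains open whether the factors in Theorems 3 and 4 can be attained in polynomial time.

## A Missing Proof from Section 4

### A.1 Proof of Theorem 5

Like Arutyunova & Röglin (2025), we use hyperedges of lengths $1,\dots,L$ with rapidly growing sizes, and we follow many wide clusters up the hierarchy. To keep the instance polynomial in the slack, we obtain the hyperedges from a truncated noncommutative algebra, in the spirit of Magnus (1935).

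**The instance.** Let $L$ be a large integer depending only on $\alpha$. Consider polynomials in noncommuting variables $X_1,\dots,X_L$. Set a monomial to zero if its degree exceeds $60L$ or if it contains two equal consecutive variables. The number $B$ of surviving monomials depends only on $L$.

Let $M=2B+4$, take any prime $p\ge16L$, and put $p_c=p^{M^c}$ for $0\le c\le L$. The finite fields $\mathbb F_{p_0}\subset\dots\subset\mathbb F_{p_L}$ are nested. For $1\le c\le L$, the set
$$U_c=\{1+aX_c:a\in\mathbb F_{p_c}\}$$
is a multiplicative group of order $p_c$. Let $G_b$ be the group generated by $U_1,\dots,U_b$, with $G_0=\{1\}$. Its elements have coefficients in $\mathbb F_{p_b}$, so $|G_b|\le p_b^B$.

The agents are $\mathcal N=G_L$, so $p_L\le n\le p^{BM^L}$. With $\xi=1/(BM^L)$, we have $n^\xi\le p$. It therefore suffices to show that the global $(\alpha,p)$-core is empty.

Form a graph $\Gamma$ with a node of color 0 for each agent and a node of color $c$ for each left coset $xU_c$. Join each coset of color $c$ to its members by edges of length $c/2$. This graph is connected, and we let $d$ be its shortest-path metric. A *$b$-component* is a connected component of the subgraph induced by the nodes of color at most $b$. Its agents form a coset of $G_b$.

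A cycle through $s$ coset nodes yields an identity $\prod_{l=1}^s(1+a_lX_{c_l})=1$, where all $a_l\neq0$ and consecutive colors differ. For $s\le60L$ this is impossible, since $X_{c_1}\cdots X_{c_s}$ has coefficient $\prod_la_l\ne0$. So every cycle has length greater than $60L$. Two distinct non-backtracking walks with the same ends contain a cycle in their union. Consequently:

> $(\dagger)$ Every non-backtracking walk of length at most $30L$ is a shortest path.

**Good agents.** Suppose that $\mathcal C^1,\dots,\mathcal C^n$ is in the global $(\alpha,p)$-core. For $1\le c\le L$, let $k_c=\lceil2Lpn/p_c\rceil$. Then $k_c\le n$ and $k_c\le4Lpn/p_c$. Put $\mathcal D_c=\mathcal C^{k_c}$ and $\mathcal D_0=\mathcal C^n$. Each $\mathcal D_c$ refines the next.

Call an agent $x$ *good* if $\mathrm{loss}_x(\mathcal D_c)\le\alpha c$ for all $c$. A coset of color $c$ has diameter at most $c$, so those of its members that violate the condition for $c$ together $\alpha$-block $\mathcal D_c$. There are thus fewer than $pn/k_c\le p_c/(2L)$ of them. Summing over cosets and colors shows that at least $n/2$ agents are good.

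**Hubs.** A node $v$ of color $b$ is a *$D$-hub* if it lies on a shortest path between two good agents $x,y$ that share a cluster of $\mathcal D_b$, with $d(x,v),d(v,y)\ge D/2$. We call $x$ and $y$ its *ends*. A hub of color 0 coincides with both of its ends. The pair $(b,D)$ is *abundant* if at least
$$\nu_b=\frac n2\prod_{c=1}^bp_c^{-(B+1)}$$
different $b$-components contain a $D$-hub of color $b$. The good agents show that $(0,0)$ is abundant.

**Lemma 6.** *If $(b,D)$ is abundant and $b<L$, then there is $b'\in\{b+1,\dots,L\}$ such that $(b',D+b+b')$ is abundant and $D+b+b'\le\alpha(b+1)$.*

*Proof.* Since $\prod_{c=1}^bp_c\le p_b^2$ and $16Lp\le p_b^2$, we have
$$k_{b+1}\le\frac{4Lpn}{p_b^{2B+4}}\le\frac{n}{4p_b^{2B+2}}\le\frac{\nu_b}2.$$
Choose at least $\nu_b$ many $D$-hubs of color $b$ in different $b$-components. Assign each to the cluster of $\mathcal D_{b+1}$ containing its ends, and pair up hubs within each cluster. At most one hub per cluster is left over, so we obtain at least $\nu_b/4$ disjoint pairs.

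Consider a pair $v,v'$ and a shortest path $P$ between them. Each hub is within $\alpha b$ of its ends, and all four ends are within $\alpha(b+1)$ of one another. So $P$ has length at most $3\alpha L$.

We can extend $P$ from $v$ to one of its ends without backtracking. For $b=0$, no extension is needed. For $b\ge1$, the paths from $v$ to its two ends start with different edges, so one of these edges is not on $P$. Extend $P$ likewise at $v'$. The resulting walk has length at most $5\alpha L<30L$, so it is a shortest path by $(\dagger)$. It joins two good agents in one cluster of $\mathcal D_{b+1}$, and hence has length at most $\alpha(b+1)$.

Let $w$ be a node of maximum color $b'$ on $P$. As $v$ and $v'$ lie in different $b$-components, $b'>b$. The parts of $P$ from $w$ to $v$ and from $w$ to $v'$ each have length at least $(b+b')/2$. Each extension adds at least $D/2$. Since $\mathcal D_{b+1}$ refines $\mathcal D_{b'}$, the node $w$ is a $(D+b+b')$-hub, and $D+b+b'\le\alpha(b+1)$.

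At least $\nu_b/(4L)$ pairs give the same $b'$. For each of them, $P$ lies in the $b'$-component of $w$. A $b'$-component contains at most $p_{b'}^B$ many $b$-components, so it arises from at most that many pairs. The new hubs therefore occupy at least $\nu_b/(4Lp_{b'}^B)\ge\nu_{b'}$ different $b'$-components. □

*Proof of Theorem 5.* Applying Lemma 6 repeatedly, starting from $(0,0)$, gives integers $0=b_0<b_1<\dots<b_m=L$. With $s_i=b_1+\dots+b_i$, the value of $D$ after step $i+1$ is $s_{i+1}+s_i$. Hence
$$s_{i+1}+s_i\le\alpha(b_i+1)\qquad(0\le i<m).\tag{3}$$
In particular, $b_{i+1}+1\le7(b_i+1)$, so $m\ge\log_7(L+1)$.

We now bound $m$ in terms of $\alpha$ alone. Fix $\beta$ with $\alpha<\beta<3+2\sqrt2$. Then $\kappa=1+2\sqrt\beta-\beta$ is positive. Let $i_0=\lceil\alpha/(\beta-\alpha)\rceil$. For $i_0\le i<m$, we have $b_i\ge i_0$, so (3) gives
$$s_{i+1}+s_i\le\beta b_i=\beta(s_i-s_{i-1}).$$
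If $m>i_0$, the positive ratios $\rho_i=s_i/s_{i-1}$ therefore satisfy $\rho_{i_0+1}\le\beta$ and
$$\rho_{i+1}\le\beta-1-\frac\beta{\rho_i}\le\rho_i-\kappa\qquad(i_0<i<m),$$
where the last step uses $\rho_i+\beta/\rho_i\ge2\sqrt\beta$. Thus $m\le i_0+1+\beta/\kappa$. Choosing $L$ with $\log_7(L+1)>i_0+1+\beta/\kappa$ gives a contradiction. Since the prime $p$ can be arbitrarily large, so can $n$. □
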